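\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
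\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tn}{\widetilde{n}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\gex}{\gamma_{\mathrm{ex}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf A Short Proof of the Excess-Risk Bound for Diffusion-Based Instrumental Variable Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Jiang, Jiao, Kang and Liu estimate the structural function in nonparametric instrumental variable quantile regression (IVQR) in two stages: a conditional diffusion model, followed by smoothed least squares over ReLU networks. Their main theorem bounds the excess risk under polynomial tails. This work gives a short proof of that theorem, with the same rate, sample sizes and network sizes. The second stage is a regression without noise, so the total variation error of the first stage enters only through its square. The sharp diffusion rate behind the original argument is therefore unnecessary. Its square root suffices, and this follows from Hoeffding's inequality, a general-purpose ReLU approximation theorem, and a H\"older estimate for the score that we obtain by rotating data and noise. The proof also allows a larger bandwidth and fewer Monte Carlo draws, and it removes one smoothness assumption.
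\end{abstract}

\section{Introduction}

When a covariate depends on the unobserved error, regressing the outcome on it does not recover the structural relationship. IVQR \citep{ch2005} handles this endogeneity with an instrument. For an outcome $y\in\R$, a covariate $\bx\in\R^d$, an instrument $\bz\in\R^p$ and a level $\tau\in(0,1)$, the structural quantile function $f_0$ satisfies
\begin{equation}\label{eq:model}
\cT f_0(\bz)=\tau,\qquad\text{where}\quad \cT f(\bz):=\PP\bigl(y\le f(\bx)\mid\bz\bigr).
\end{equation}

Classical nonparametric estimators solve \eqref{eq:model} by regularized kernel or sieve methods \citep{hl2007,cp2012}. Another approach, used for mean regression by \citet{hartford2017}, learns the conditional law given $\bz$ and evaluates the operator by simulation. \citet{feng2026} do this for IVQR with a conditional diffusion model, and their Theorem~3.1 gives the excess-risk rate for densities with polynomial tails. Their analysis splits the risk into six terms and is linear in the total variation error of the diffusion model. It consequently needs a sharp bound on that error, of order $\tn^{-\gamma}$ for $\tn$ training observations, with $\gamma$ as in \eqref{eq:exponents}. They obtain it by a local-polynomial construction in the line of \citet{oko2023} and \citet{fu2024}, adapted to heavy tails. We know of no other proof of the theorem.

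In this work, we prove the theorem without the sharp bound. Since $\cT f_0$ equals $\tau$ exactly, the excess risk is a squared norm. Applying the triangle inequality before squaring makes every perturbation of $\cT$ enter quadratically, so a total variation error of order $\tn^{-\gamma/2}$ is enough. The prescribed score network is much larger than this accuracy requires. We can therefore treat time as one more input coordinate, approximate the score as an ordinary H\"older function, and control the statistical error by Hoeffding's inequality.

Several ingredients have precedents. \citet{kang2026} work with squared Wasserstein errors of a generative first stage in mean IV regression. Proving regularity of the score and then applying standard approximation theory is the strategy of \citet{steph2025} and \citet{sal2025}, whose targets are unconditional perturbations of strongly log-concave laws. \citet{gao2026} bound derivatives of the score by reweighting the posterior at a fixed center and using an exponential moment, on neighborhoods that shrink with the noise level. We use the same device, but integrate over the rotated coordinate of \citet{salimans2022}. This keeps the spatial neighborhood from shrinking and treats all noise levels with one formula. Dyadic time intervals appear in \citet{oko2023}, and the Girsanov comparison follows \citet{chen2023}.

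\subsection{Contributions}

The contributions are the following.
\begin{itemize}
\item We replace the second-stage decomposition by one oracle inequality, which is quadratic in the total variation error and the bandwidth. Its proof needs no symmetrization, no Bernstein inequality and no population minimizer of the smoothed risk.
\item We prove the required first-stage bound directly. No network is built for the diffused density, its gradient, their quotient or the noise schedule, and no variance bound for the score-matching loss is needed. The outside tools are the textbook facts in Appendix~\ref{app:prelim}. No lemma of \citet{feng2026} and no existing score approximation or score estimation theorem is used.
\end{itemize}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\bI(\cdot)$ for an indicator, $\varphi$ for the standard Gaussian density on $\R^{d+1}$, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. For $\beta\ge1$ and $r=\lceil\beta\rceil-1$, the norm $\|g\|_\beta$ is the largest supremum norm of a derivative of order at most $r$, plus the largest $(\beta-r)$-H\"older seminorm of a derivative of order $r$. The class $\cF_{d_1,d_2}(L,M,J,\kappa)$ consists of the ReLU networks from $\R^{d_1}$ to $\R^{d_2}$ with $L$ layers, width at most $M$, and at most $J$ nonzero parameters, all in $[-\kappa,\kappa]$.

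The constant $C$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the dimensions and on the constants in the assumptions and tuning conditions. Sample sizes are taken sufficiently large, and minimizers are taken measurable.

\subsection{Paper Organization}

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states the theorem and derives it from six lemmas, and Section~\ref{sec:conclusion} concludes. The appendices list the standard facts and prove all the lemmas.

\section{Method}\label{sec:method}

In this section, we recall the estimator of \citet{feng2026}. Put $\bw=(\bx,y)$, and let $p(\cdot\mid\bz)$ be its conditional density. Two independent i.i.d.\ samples of $(\bw,\bz)$ are available: $\mathcal D_1$ of size $\tn$ and $\mathcal D_2$ of size $n$.

\medskip\noindent\textbf{Stage I: Learning the conditional law.}
The diffusion model of Section~\ref{sec:cdm} is trained on $\mathcal D_1$. Its output law is denoted by $\wh p(\cdot\mid\bz)$.

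\medskip\noindent\textbf{Stage II: Smoothed least squares.}
For a kernel $K$ and a bandwidth $h$, let $\bI_h(v)=\int_{v/h}^\infty K(u)\,\dd u$. For each instrument value $\bz_j$ in $\mathcal D_2$, draw a fresh i.i.d.\ sample $\wh\bw_{ij}=(\wh\bx_{ij},\wh y_{ij})$, $i=1,\dots,\tm$, from $\wh p(\cdot\mid\bz_j)$. With $\cF=\cF_{d,1}(L_2,M_2,J_2,\kappa_2)$, the estimator is
\begin{equation}\label{eq:fhat}
\wh f_h\in\argmin_{f\in\cF}\ \frac1n\sum_{j=1}^n
\Bigl(\frac1{\tm}\sum_{i=1}^{\tm}\bI_h\bigl(\wh y_{ij}-f(\wh\bx_{ij})\bigr)-\tau\Bigr)^2 .
\end{equation}

\subsection{Conditional Diffusion Model}\label{sec:cdm}

\noindent\textbf{Diffusion Process.}
Given $\bz$, let $\dd\bW_t=-\bW_t\,\dd t+\sqrt2\,\dd\bB_t$ with $\bW_0\sim p(\cdot\mid\bz)$. For each $t>0$ we can write $\bW_t=m_t\bW_0+\sigma_t\bU$, where $m_t=e^{-t}$, $\sigma_t=\sqrt{1-e^{-2t}}$, and $\bU\sim\varphi$ is independent of $(\bW_0,\bz)$. Let $p_t(\cdot\mid\bz)$ be the density of $\bW_t$. Differentiating the Gaussian kernel gives the score
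\begin{equation}\label{eq:tweedie}
\bb^*(t,\bw,\bz):=\nabla_{\bw}\log p_t(\bw\mid\bz)=-\sigma_t^{-1}\,\E[\bU\mid\bW_t=\bw,\bz].
\end{equation}

\noindent\textbf{Score Matching.}
Fix $0<T_0<T$ and $A>0$. Let $\NN=\cF_{p+d+2,d+1}(L,M,J,\kappa)$, and let $\NN_A$ consist of those $\bb\in\NN$ with $|\bb(t,\cdot,\cdot)|\le A/\sigma_t$ for $t\in[T_0,T]$. The training class $\cB$ may be either $\NN_A$ or $\NN$. Draw $m$ independent pairs $(s_j,\bU_j)$ from $U[T_0,T]\otimes\varphi$. With $(\bw_i,\bz_i)$ running through $\mathcal D_1$, set
\begin{equation}\label{eq:bhat}
\wh\bb\in\argmin_{\bb\in\cB}\wh\cL(\bb),\qquad
\wh\cL(\bb)=\frac1{m\tn}\sum_{j=1}^m\sum_{i=1}^{\tn}
\Bigl|\bb(s_j,m_{s_j}\bw_i+\sigma_{s_j}\bU_j,\bz_i)+\frac{\bU_j}{\sigma_{s_j}}\Bigr|^2 .
\end{equation}
Let $\Pi\bb$ be the pointwise projection of $\bb$ onto the centered ball of radius $A/\sigma_t$, and put $\wt\bb=\Pi\wh\bb$. If $\cB=\NN_A$, then $\wt\bb=\wh\bb$.

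\medskip\noindent\textbf{Euler--Maruyama Discretization.}
Let $0=t_0<t_1<\cdots$ be a partition of $[0,T-T_0]$ with steps at most $\Delta$. Then $\wh p(\cdot\mid\bz)$ is the law at time $T-T_0$ of
\begin{equation}\label{eq:em}
\dd\wt\bW_t=\bigl[\wt\bW_{t_i}+2\wt\bb(T-t_i,\wt\bW_{t_i},\bz)\bigr]\dd t+\sqrt2\,\dd\bB_t,
\quad t\in[t_i,t_{i+1}),\qquad \wt\bW_0\sim\varphi .
\end{equation}

\section{Theory}\label{sec:theory}

In this section, we bound the excess risk of $\wh f_h$. By \eqref{eq:model}, the excess risk of a function $f$ is
\[
\cL_{\cT}(f):=\E_{\bz}|\cT f(\bz)-\tau|^2=\E_{\bz}|\cT f(\bz)-\cT f_0(\bz)|^2 .
\]

\begin{assumption}\label{ass:kernel}
The kernel $K$ is a bounded probability density supported in $[-1,1]$.
\end{assumption}

\begin{assumption}\label{ass:f0}
For some $\beta_q\ge1$, we have $\|f_0\|_{\beta_q}\le B$ on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:tail}
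For some $\alpha>d+3$ and $\beta_f\ge1$,
\[
p(\bw\mid\bz)=C_p(1+|\bw|^2)^{-\alpha/2}g(\bw,\bz),
\]
where $\|g\|_{\beta_f}\le B$ and $g\ge c_0>0$ on $\R^{d+1}\times\R^p$.
\end{assumption}

\begin{assumption}\label{ass:z}
The density of $\bz$ is at most $\exp(-C_{\mathcal Z}|\bz|^2/2)$ for some $C_{\mathcal Z}>0$.
\end{assumption}

Put $k=p+d+1$ and $\nu=\alpha-d-1>2$. Integrating the envelope in Assumption~\ref{ass:tail} gives, uniformly in $\bz$, in $r>0$ and in measurable $f$,
\begin{equation}\label{eq:basic}
\PP(|\bw|>r\mid\bz)\lesssim r^{-\nu},\qquad
\E[|\bw|^2\mid\bz]\lesssim1,\qquad
\PP(|y-f(\bx)|\le r\mid\bz)\lesssim r .
\end{equation}
For the last bound, use $p(\bw\mid\bz)\lesssim(1+|\bx|^2)^{-\alpha/2}$ and integrate first in $y$. In this notation the exponents of \citet{feng2026} are
\begin{equation}\label{eq:exponents}
\psi=\frac{\nu}{\nu+2\beta_q},\qquad
\gex=\frac{2\beta_q\psi}{d+2\beta_q\psi},\qquad
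\Phi=\frac{\nu+3\beta_f}{\nu-2},\qquad
\gamma=\frac{\beta_f}{2\beta_f+k\Phi}.
\end{equation}
Throughout, we abbreviate
\[
\ell=\log\tn,\qquad \eps=\tn^{-\gamma}.
\]
The sampler may use any schedule satisfying
\begin{equation}\label{eq:schedule}
\tn^{-1/2-2\gamma}\lesssim T_0\lesssim\eps,\qquad
\tfrac{\gamma}{2}\ell\le T\lesssim\ell,\qquad
\Delta\le e^{-\ell^9},\qquad A=C_A\sqrt\ell,
\end{equation}
where $C_A\ge2$ is a sufficiently large constant.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel}--\ref{ass:z} and \eqref{eq:schedule} hold, and let
\[
n^{-1}\le h\le n^{-\gex/2},\qquad \tm\gtrsim n^{\gex},\qquad
\tn\gtrsim n^{\gex/\gamma},\qquad m\ge\tn^{2+4\gamma}.
\]
Choose the network sizes, with sufficiently large constants, as
\begin{gather*}
L\asymp\ell^4,\qquad M\asymp\tn^{1-2\gamma}\ell^{d+8},\qquad
J\asymp\tn^{1-2\gamma}\ell^{d+10},\qquad \log\kappa\asymp\ell^4,\\
L_2\asymp\log n,\qquad M_2\asymp J_2\asymp n^{1-\gex}\log n,\qquad
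\kappa_2\asymp n^{\frac{\max(d,\beta_q)}{d+2\beta_q\psi}}.
\end{gather*}
Then, with the expectation taken over both samples and all simulated variables,
\[
\E\,\E_{\bz}\bigl|\cT\wh f_h(\bz)-\cT f_0(\bz)\bigr|^2
\lesssim n^{-\frac{2\beta_q\psi}{d+2\beta_q\psi}}(\log n)^{d/2+11}.
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Since $1-2\gamma=k\Phi/(2\beta_f+k\Phi)$ and $1-\gex=d/(d+2\beta_q\psi)$, the rate, the network sizes and the conditions on $\tn$ and $m$ are those of \citet[Theorem~3.1]{feng2026}. That theorem also requires $h\le n^{-\gex}$, $\tm\gtrsim n^{2\gex}$, and H\"older smoothness of the population minimizer of the smoothed risk. We use lower bounds on the network sizes only to accommodate the two networks of Lemmas~\ref{lem:approx2} and~\ref{lem:approx1}, so any subclasses containing these networks work equally well.
\end{remark}

\begin{remark}[Conventions for the sampler]\label{rem:conventions}
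The original statement does not specify $T_0$, $T$ or the grid, and formal definitions are deferred to a supplement that we have not seen. We fix the schedule by \eqref{eq:schedule}. Its mesh condition admits every sufficiently fine deterministic grid. Remark~\ref{rem:shift} shows that polynomially many steps suffice if the grid is shifted at random.

Our network classes follow the companion paper of \citet{chang2026}. Like \citet{oko2023} and \citet{fu2024}, they restrict the score network by an output bound of order $\sqrt\ell/\sigma_t$. This is the case $\cB=\NN_A$, in which $\Pi$ has no effect. If training is over all of $\NN$, the bound is imposed at sampling time instead. We make no claim for a sampler with no output bound at all. The objective gives no control there: adding a large multiple of $(t-\max_js_j)_+$ to a network leaves $\wh\cL$ unchanged, yet the sampler starts at $t=T$.
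\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

The starting point is the following decomposition.

\begin{lemma}[Stage-II oracle inequality]\label{lem:oracle}
For every fixed $f\in\cF$,
\begin{align*}
\E\,\cL_{\cT}(\wh f_h)\lesssim{}&
\underbrace{\cL_{\cT}(f)}_{\text{Term }\mathbf I}
+\underbrace{\E\,\E_{\bz}\TV^2\bigl(\wh p(\cdot\mid\bz),p(\cdot\mid\bz)\bigr)}_{\text{Term }\mathbf{II}}\\
&+\underbrace{\frac{J_2L_2\log(2M_2\kappa_2n/h)}{n}+h^2+\frac1{\tm}}_{\text{Term }\mathbf{III}} .
\end{align*}
\end{lemma}

\noindent\textbf{Bound Term I and Term III.}
The tuning conditions give $\text{Term }\mathbf{III}\lesssim n^{-\gex}\log^3n$. Term~\textbf{I} is an approximation error.

\begin{lemma}[Stage-II approximation]\label{lem:approx2}
There is $\bar f\in\cF$ with $\cL_{\cT}(\bar f)\lesssim n^{-\gex}$.
\end{lemma}

\noindent\textbf{Bound Term II.}
Since $\eps\lesssim n^{-\gex}$, it is enough to bound the \emph{squared} total variation error by $\eps$, up to logarithms. Define
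\[
R=\eps^{-1/\nu},\qquad
\cE(\bb)=\int_{T_0}^T\E\,|\bb(t,\bW_t,\bz)-\bb^*(t,\bW_t,\bz)|^2\,\dd t,
\]
where $\bb$ is held fixed in the expectation.

\begin{lemma}[Regularity of the score]\label{lem:reg}
For $a\in[T_0/2,T/2]$, let $\bb^*_a$ be the restriction of $\bb^*$ to $[a,2a]\times[-R,R]^k$, with each input rescaled affinely to $[0,1]$. Then
\[
\sup|\bb_a^*|\lesssim\sqrt\ell/\sigma_a,\qquad
\|\bb_a^*\|_{\beta_f}\lesssim(R\ell)^{2\beta_f}\sqrt\ell/\sigma_a,
\]
with constants that do not depend on $C_A$.
\end{lemma}

\begin{lemma}[Score approximation]\label{lem:approx1}
There is $\bar\bb\in\NN_A$ with $\cE(\bar\bb)\lesssim\eps\ell^4$.
\end{lemma}

\begin{lemma}[Score estimation]\label{lem:est}
We have $\E\,\cE(\wt\bb)\le\cE(\bar\bb)+C\eps\ell^{d/2+11}$.
\end{lemma}

\begin{lemma}[Sampling error]\label{lem:sampling}
For every realization of $\wh\bb$,
\[
\E_{\bz}\TV^2\bigl(\wh p(\cdot\mid\bz),p(\cdot\mid\bz)\bigr)\lesssim\cE(\wt\bb)+\eps .
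\]
\end{lemma}

\noindent\textbf{Summary.}
By Lemmas~\ref{lem:approx1}--\ref{lem:sampling}, Term~\textbf{II} is at most $C\tn^{-\gamma}(\log\tn)^{d/2+11}$. This expression decreases for large $\tn$, and $\tn\gtrsim n^{\gex/\gamma}$, so it is at most $Cn^{-\gex}(\log n)^{d/2+11}$. Lemma~\ref{lem:oracle} with $f=\bar f$ proves the theorem. \qed

\section{Conclusion}\label{sec:conclusion}

This work derives the excess-risk theorem of \citet{feng2026} from a quadratic oracle inequality and a coarse analysis of the diffusion model. Their separate first-stage rate $\tn^{-\gamma}$ is neither used nor reproved. A mean-square version of that rate, inserted in Lemma~\ref{lem:oracle}, would lower the required first-stage sample size from $n^{\gex/\gamma}$ to $n^{\gex/(2\gamma)}$.

\appendix

\section{Preliminaries}\label{app:prelim}

\noindent\textbf{(F1) ReLU approximation} \citep[Theorem~5]{sh2020}.
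Let $F:[0,1]^q\to\R$ satisfy $\|F\|_\beta\le1$, and let $N\ge2$. There is a ReLU network of depth $\lesssim\log N$ and width $\lesssim N^q$, with $\lesssim N^q\log N$ nonzero parameters, all in $[-1,1]$, that approximates $F$ uniformly within $CN^{-\beta}$. The constants depend only on $q$ and $\beta$. (In the cited theorem, take the size parameter of order $N^q$ and the accuracy parameter $\lceil(q+\beta)\log_2N\rceil$.)

Other values of $\|F\|_\beta$ are handled by scaling the last layer. Clipping an input to $[0,1]$ is the network $u_+-(u-1)_+$. The identity $u=u_+-(-u)_+$ adds depth at a bounded number of parameters per layer.

\medskip\noindent\textbf{(F2) Finite nets.}
Let $\kappa\ge1$ and $0<\eta\le1$. Every $F\in\cF_{d_1,d_2}(L,M,J,\kappa)$ is $\Lambda$-Lipschitz, with $\Lambda=(2M\kappa)^{CL}$. The class has a finite subset $\cG$ with
\[
\log\#\cG\lesssim JL\log(2M\kappa/\eta)
\]
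such that each $F$ has some $F'\in\cG$ with $|F(u)-F'(u)|\le\eta(1+|u|)$ for all $u$.

Indeed, induction over the layers gives the Lipschitz bound, and shows that changing every parameter by at most $\eta/\Lambda$ changes $F(u)$ by at most $\eta(1+|u|)$. Round the parameters toward zero to multiples of $\eta/\Lambda$, and count the positions and values of the nonzero ones, as in \citet[Lemma~5]{sh2020}.

\medskip\noindent\textbf{(F3) Product and chain rules.}
For $\beta\ge1$ and maps $Y,Y'$ on $[-1,1]^q$,
\[
\|YY'\|_\beta\lesssim\|Y\|_\beta\|Y'\|_\beta,\qquad
\|F\circ Y\|_\beta\lesssim\|F\|_\beta\bigl(1+\|Y-Y(0)\|_\beta\bigr)^{\lceil\beta\rceil},
\]
where the norm of $F$ is taken on any convex set containing the range of $Y$. For a random map, $\|\E Y\|_\beta\le\E\|Y\|_\beta$.

\medskip\noindent\textbf{(F4) Hoeffding's maximal inequality.}
If $P_n$ is the empirical law of $n$ independent draws from $P$, and $\cG$ is a finite set of functions with values in $[0,c]$, then $\E\max_{F\in\cG}(P-P_n)F\le c\sqrt{\log\#\cG/(2n)}$.

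\medskip\noindent\textbf{(F5) Time reversal and Girsanov's formula.}
Given $\bz$, the process $Y_t=\bW_{T-t}$, $0\le t\le T-T_0$, is a weak solution of $\dd Y_t=[Y_t+2\bb^*(T-t,Y_t,\bz)]\dd t+\sqrt2\,\dd\bB_t$ \citep{hp1986}. Let $P$ and $Q$ be the path laws, on a bounded time interval, of two It\^o equations with noise $\sqrt2\,\dd\bB_t$ and initial laws $P_0$ and $Q_0$. If their nonanticipating drifts $a$ and $a'$ are bounded along each continuous path, then
\[
\KL(P\,\|\,Q)\le\KL(P_0\,\|\,Q_0)+\frac14\,\E_P\int|a_t-a'_t|^2\,\dd t .
\]
This follows by taking the expected logarithm of the likelihood ratio in \citet[Chapter~7]{ls2001}.

\section{Proofs for Stage II}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Condition on Stage I. The blocks $(\bz_j,\wh\bw_{1j},\dots,\wh\bw_{\tm j})$, $j\le n$, are then i.i.d. Let $\|\cdot\|$ be the $L^2$ norm under the law of one block $(\bz,\wh\bw_1,\dots,\wh\bw_{\tm})$, and let $\|\cdot\|_n$ be its empirical version.

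For $\chi:\R^{d+1}\to[0,1]$, put $\wh\chi=\tm^{-1}\sum_i\chi(\wh\bw_i)$. Given $\bz$, this average has variance at most $1/\tm$, and its mean differs from $\E[\chi(\bw)\mid\bz]$ by at most the total variation distance. Hence
\begin{equation}\label{eq:mc}
\bigl\|\wh\chi-\E[\chi(\bw)\mid\bz]\bigr\|^2\le\delta^2
:=\E_{\bz}\TV^2\bigl(\wh p(\cdot\mid\bz),p(\cdot\mid\bz)\bigr)+1/\tm .
\end{equation}
Let $r_f=\tm^{-1}\sum_i\bI_h(\wh y_i-f(\wh\bx_i))-\tau$, so that $|r_f|\le1$ and $\wh f_h$ minimizes $\|r_f\|_n$. Since $|\bI_h(v)-\bI(v\le0)|\le\bI(|v|\le h)$, the bounds \eqref{eq:basic} and \eqref{eq:mc} give
\begin{equation}\label{eq:res}
\|r_f-(\cT f-\tau)\|\le\delta+Ch\qquad\text{for every }f .
\end{equation}

Take the net $\cG$ of (F2) for $\cF$ with $\eta=h/(n\sup K)$. On it we use the classical multiplicative bound for nonnegative losses. Since $e^{-u}\le1-u/2$ on $[0,1]$, each fixed $f'$ satisfies $\E\exp(\frac n2\|r_{f'}\|^2-n\|r_{f'}\|_n^2)\le1$. Summing over $\cG$ and applying Jensen's inequality,
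\begin{equation}\label{eq:smallloss}
\E\max_{f'\in\cG}\bigl(\|r_{f'}\|^2-2\|r_{f'}\|_n^2\bigr)\le\frac{2\log\#\cG}{n}.
\end{equation}

Now let $f'\in\cG$ be the net point of $\wh f_h$. As $\bI_h$ is $(\sup K/h)$-Lipschitz, we have $|r_{\wh f_h}-r_{f'}|\le\wh\chi_0$ for $\chi_0(\bw)=\min\{1,(1+|\bx|)/n\}$. By \eqref{eq:basic} and \eqref{eq:mc}, $\|\wh\chi_0\|\le\delta+C/n$. The triangle inequality and the minimality of $\wh f_h$ give
\[
\|r_{\wh f_h}\|\le\|r_{f'}\|+\|\wh\chi_0\|,\qquad
\|r_{f'}\|_n\le\|r_f\|_n+\|\wh\chi_0\|_n .
\]
Squaring these inequalities and linking them by \eqref{eq:smallloss}, we obtain
\[
\E\|r_{\wh f_h}\|^2\lesssim\|r_f\|^2+\delta^2+(1+\log\#\cG)/n .
\]
Apply \eqref{eq:res} to $\wh f_h$ and to $f$, and average over Stage I.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx2}]
As in \citet{feng2026}, take $N_2=n^{1/(d+2\beta_q\psi)}$ and $R_2=N_2^{1-\psi}$. Rescaled from $[-R_2,R_2]^d$ to the unit cube, $f_0$ has H\"older norm $\lesssim R_2^{\beta_q}\le N_2^{\beta_q}$. So (F1) provides $\bar f\in\cF$ with
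\[
|\bar f-f_0|\le C(R_2/N_2)^{\beta_q}=CN_2^{-\beta_q\psi}\quad\text{on }[-R_2,R_2]^d .
\]
The events $\{y\le\bar f(\bx)\}$ and $\{y\le f_0(\bx)\}$ can differ only if $|y-f_0(\bx)|\le CN_2^{-\beta_q\psi}$ or $|\bx|>R_2$. By \eqref{eq:basic} and the identity $(1-\psi)\nu=2\beta_q\psi$,
\[
|\cT\bar f-\cT f_0|\lesssim N_2^{-\beta_q\psi}+R_2^{-\nu}\lesssim n^{-\gex/2}.\qedhere
\]
\end{proof}

\section{Proofs for Stage I}

From \eqref{eq:schedule}, the inequality $\sigma_t^{-2}\le1+1/(2t)$ and the Gaussian tail, we have
\begin{equation}\label{eq:elementary}
\int_{T_0}^T\sigma_t^{-2}\,\dd t\lesssim\ell\asymp T-T_0,\qquad
\E\bigl[|\bU|^2\bI(|\bU|>A)\bigr]\lesssim e^{-A^2/4}\le\eps .
\end{equation}
By Assumption~\ref{ass:tail}, $\log p(\bw\mid\bz)$ is the sum of a function with bounded $\beta_f$-H\"older norm and a function whose derivatives of every positive order are bounded. In particular, it is Lipschitz.

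The rotation mentioned in the introduction is the orthogonal map $(\bw,\bv)\mapsto(\bX,\bU)$ given by
\[
\bX=m_t\bw-\sigma_t\bv,\qquad \bU=\sigma_t\bw+m_t\bv .
\]
It satisfies $\bw=m_t\bX+\sigma_t\bU$. Changing the integration variable from $\bX$ to $\bv$ in the Gaussian convolution and in \eqref{eq:tweedie} gives, with $e^H:=p(\bX\mid\bz)\varphi(\bU)$,
\begin{equation}\label{eq:rotation}
p_t(\bw\mid\bz)=\int e^H\dd\bv,\qquad
\bb^*(t,\bw,\bz)=-\frac1{\sigma_t}\,\frac{\int\bU e^H\dd\bv}{\int e^H\dd\bv}.
\end{equation}
Neither $1/\sigma_t$ nor $1/m_t$ occurs inside these integrals.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Write $\beta=\beta_f$. Fix a center $(t_c,\bw_c,\bz_c)\in[a,2a]\times[-R,R]^k$, and mark values at the center by the subscript $c$. Let $\mu$ be the probability law of $\bv$ with density proportional to $e^{H_c}$, and put $\omega=1+|\bU_c|^2/\ell$.

\smallskip\noindent\emph{Step 1: an exponential moment.}
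The set $\{\bv:|\bU_c|\le1\}$ has volume $\gtrsim1$, and on it $|\bX_c|=|\bw_c-\sigma_c\bU_c|/m_c\lesssim Re^T$. Thus $\int e^{H_c}\dd\bv\gtrsim(Re^T)^{-\alpha}$. Multiplying $e^{H_c}$ by $e^{|\bU_c|^2/2}$ cancels its Gaussian factor, so
\[
\E_\mu e^{|\bU_c|^2/2}\lesssim(Re^T)^\alpha\int p(\bX_c\mid\bz_c)\,\dd\bv
\lesssim(Re^T)^\alpha\sigma_c^{-(d+1)}\le e^{C\ell}.
\]
For any fixed $C'>0$ and $\ell\ge2C'$, Jensen's inequality with the power $2C'/\ell$ yields
\begin{equation}\label{eq:expmoment}
\E_\mu e^{C'\omega}\lesssim1 .
\end{equation}

\noindent\emph{Step 2: a local bound.}
Let $\rho=1/(R\ell^2)$, and parametrize a neighborhood of the center by
\[
t=t_c(1+\rho\xi_0),\qquad(\bw,\bz)=(\bw_c,\bz_c)+\rho\xi',\qquad
\xi=(\xi_0,\xi')\in[-1,1]^{k+1}.
\]
In this step, norms are taken in $\xi$ with $\bv$ fixed. For each $j\ge1$ we have $|\partial_t^jm_t|=m_t$ and $t^j|\partial_t^j\sigma_t|\lesssim m_t\sigma_t$. The second bound holds because $\sigma_t/\sqrt t$ is smooth and positive on $[0,1]$, while $|\partial_t^j\sigma_t|\lesssim e^{-2t}$ for $t\ge1$. Since $\rho t_c\lesssim1/(R\ell)$, we have $m_t\asymp m_c$ and $\sigma_t\asymp\sigma_c$ on the neighborhood, and
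\[
\|m_t-m_c\|_\beta+\|\sigma_t-\sigma_c\|_\beta\lesssim\frac{m_c}{R\ell},\qquad
\|\sigma_c/\sigma_t\|_\beta\lesssim1 .
\]
Moreover, $|\bw_c|\lesssim R$ and $m_c|\bv|=|\bU_c-\sigma_c\bw_c|\lesssim|\bU_c|+R$. It follows that
\[
\|\bX-\bX_c\|_\beta+\|\bU-\bU_c\|_\beta+\|\bz-\bz_c\|_\beta\lesssim\lambda:=(1+|\bU_c|)/\ell .
\]
Consider the change in the exponent,
\[
G:=H-H_c=\log\frac{p(\bX\mid\bz)}{p(\bX_c\mid\bz_c)}-\bU_c^\top(\bU-\bU_c)-\tfrac12|\bU-\bU_c|^2 .
\]
On a ball of radius $C\lambda$ about $(\bX_c,\bz_c)$, the function $\log p-\log p(\bX_c\mid\bz_c)$ has H\"older norm $\lesssim1+\lambda$. Also $1+\lambda+\lambda|\bU_c|+\lambda^2\lesssim\omega$. Hence $\sup|G|\le C\omega$, and $\|G\|_\beta\lesssim\omega^C$ by (F3). Using (F3) again, together with $\|\bU\|_\beta\lesssim\sqrt{\ell\omega}$, we find
\[
e^G\ge e^{-C\omega},\qquad\|e^G\|_\beta\le e^{C\omega},\qquad
\|\bU e^G\|_\beta\le\sqrt\ell\,e^{C\omega}.
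\]
By \eqref{eq:rotation}, $-\sigma_t\bb^*=\E_\mu[\bU e^G]/\E_\mu[e^G]$. By \eqref{eq:expmoment}, the numerator has norm $\lesssim\sqrt\ell$ and the denominator has norm $\lesssim1$. The denominator is also at least $1/\E_\mu e^{C\omega}\gtrsim1$. So (F3) gives $\|\bb^*\|_\beta\lesssim\sqrt\ell/\sigma_c\le\sqrt\ell/\sigma_a$ in the variable $\xi$.

\smallskip\noindent\emph{Step 3: rescaling.}
Each coordinate of $\xi$ is an affine function of the corresponding input of $\bb_a^*$, with slope at most $S=2R/\rho=2(R\ell)^2$. The center was arbitrary, so the derivatives of $\bb_a^*$ of order $j<\beta$ are $\lesssim S^j\sqrt\ell/\sigma_a$ everywhere. Likewise, the H\"older quotients of the top derivatives are $\lesssim S^\beta\sqrt\ell/\sigma_a$ for points within distance $1/S$. For points farther apart, the same estimate follows from the supremum bound on those derivatives.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx1}]
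Let $a_j=2^{-j}T$, and let $j_*\lesssim\ell$ be the first index with $a_{j_*}\le T_0$. Apply Lemma~\ref{lem:reg} and (F1), one output coordinate at a time, with $N=(R\ell)^2\eps^{-1/(2\beta_f)}$. For $1\le j\le j_*$, this gives a network $\bb_j$ with
\[
|\bb_j-\bb^*|\lesssim\sqrt{\ell\eps}/\sigma_{a_j}\quad\text{on }[a_j,a_{j-1}]\times[-R,R]^k .
\]
We let $\bb_j$ first clip its input to this box. Suppressing the arguments $(\bw,\bz)$, define
\[
\bar\bb(t)=\bb_1(t)+\sum_{j=2}^{j_*}\bigl[\bb_j(t)-\bb_j(a_{j-1})\bigr].
\]
For $t\in[a_i,a_{i-1}]$, the clipping in time reduces this to
\[
\bar\bb(t)=\bb_i(t)+\sum_{j=1}^{i-1}\bigl[\bb_j(a_j)-\bb_{j+1}(a_j)\bigr].
\]
Each bracket is the difference of two approximations to $\bb^*(a_j)$, and $\sigma_{a_i}\ge\sigma_t/\sqrt2$. Therefore
\begin{equation}\label{eq:onbox}
|\bar\bb-\bb^*|\lesssim\ell^{3/2}\sqrt\eps/\sigma_t\quad\text{on }[T_0,T]\times[-R,R]^k .
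\end{equation}
Together with the first bound in Lemma~\ref{lem:reg} and the clipping in $(\bw,\bz)$, this gives $|\bar\bb|\le A/\sigma_t$ on $[T_0,T]\times\R^k$ once $C_A$ is large.

The network $\bar\bb$ has depth $\lesssim\ell$ and parameters bounded by $\tn^C$. Its width and its number of nonzero parameters are $\lesssim\ell^2N^{k+1}$, where $N=\ell^2\eps^{-2/\nu-1/(2\beta_f)}$. The available size is at least $\tn^{1-2\gamma}=\eps^{-k\Phi/\beta_f}$. Since $k\ge2$ and $\Phi>1+3\beta_f/\nu$,
\[
(k+1)\Bigl(\frac2\nu+\frac1{2\beta_f}\Bigr)\le k\Bigl(\frac3\nu+\frac1{\beta_f}\Bigr)<\frac{k\Phi}{\beta_f}.
\]
Hence $\bar\bb\in\NN_A$.

Finally, the event $O_t=\{(\bW_t,\bz)\notin[-R,R]^k\}$ has probability $\lesssim R^{-\nu}=\eps$, by \eqref{eq:basic}, Assumption~\ref{ass:z} and $|\bW_t|\le|\bW_0|+|\bU|$. By \eqref{eq:tweedie}, Jensen's inequality and \eqref{eq:elementary},
\[
\sigma_t^2\,\E\bigl[|\bar\bb-\bb^*|^2\bI(O_t)\bigr]
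\le2\,\E\bigl[(A^2+|\bU|^2)\bI(O_t)\bigr]\lesssim\eps\ell .
\]
Combining this with \eqref{eq:onbox} and integrating in $t$ gives $\cE(\bar\bb)\lesssim\eps\ell^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
For fixed $\bb$, let $\cL(\bb)=\E\wh\cL(\bb)$. By \eqref{eq:tweedie} and the orthogonality of conditional expectation, $\cE(\bb)=(T-T_0)(\cL(\bb)-\cL(\bb^*))$ \citep{vincent2011}. Let $P$ be the law of $(\bw,\bz)$, let $Q=U[T_0,T]\otimes\varphi$, and let $P_{\tn}$ and $Q_m$ be the empirical laws in \eqref{eq:bhat}. Define the truncated loss
\[
\Gamma_{\bb}(\bw,\bz,t,\bu)=\bigl|\Pi\bb(t,m_t\bw+\sigma_t\bu,\bz)+\bu/\sigma_t\bigr|^2\,\bI(|\bu|\le A)\in[0,4A^2/\sigma_t^2].
\]
When $|\bu|\le A$, the projection is a contraction that fixes $-\bu/\sigma_t$. Hence $P_{\tn}Q_m\Gamma_{\wh\bb}\le\wh\cL(\wh\bb)\le\wh\cL(\bar\bb)$. When $|\bu|>A$, the loss of $\Pi\bb$ is at most $4|\bu|^2/\sigma_t^2$. Hence $\cL(\Pi\bb)\le PQ\,\Gamma_{\bb}+C\eps$ by \eqref{eq:elementary}. These two bounds give
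\begin{equation}\label{eq:erm}
\E\,\cL(\wt\bb)\le\cL(\bar\bb)+C\eps+\E\sup_{\bb\in\NN}(PQ-P_{\tn}Q_m)\Gamma_{\bb}.
\end{equation}

Take the net $\cG$ of (F2) for $\NN$ with $\eta=1/\tn$. It satisfies $\log\#\cG\lesssim\tn\eps^2\ell^{d+18}$. Replacing $\bb$ by its net point changes $\Gamma_{\bb}$ by at most
\[
4A\sigma_t^{-1}(1+T+|\bw|+|\bu|+|\bz|)/\tn,
\]
whose mean is $\lesssim\ell^2/\tn\lesssim\eps$. So we may restrict the supremum in \eqref{eq:erm} to $\cG$.

Write $PQ-P_{\tn}Q_m=(P-P_{\tn})Q+(Q-Q_m)P_{\tn}$. We have $Q\Gamma_{\bb}\lesssim\ell$ by \eqref{eq:elementary}, and $P_{\tn}\Gamma_{\bb}\lesssim\ell/T_0$. Apply (F4) to both parts, conditioning on $\mathcal D_1$ for the second. Since $mT_0^2\gtrsim\tn$, the expected maximum is
\[
\lesssim\ell\sqrt{\log\#\cG}\,\Bigl(\frac1{\sqrt{\tn}}+\frac1{T_0\sqrt m}\Bigr)\lesssim\eps\ell^{d/2+10}.
\]
Subtract $\cL(\bb^*)$ from both sides of \eqref{eq:erm} and multiply by $T-T_0\lesssim\ell$.
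\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We omit the conditioning on $\bz$ from the densities.

\smallskip\noindent\emph{Early stopping.}
Write $(m_t,\sigma_t)=(\cos\theta,\sin\theta)$ in the first formula of \eqref{eq:rotation}, which also holds at $t=0$. Then $\partial_\theta\bX=-\bU$ and $\partial_\theta\bU=\bX$. Since $\log p$ is Lipschitz, $|\partial_\theta e^H|\lesssim|\bU|(1+|\bX|)e^H$ for almost every $\theta$. The rotation preserves Lebesgue measure, so this bound has integral $\lesssim1$ over $(\bw,\bv)$, by \eqref{eq:basic}. Hence
\[
\TV^2(p,p_{T_0})\lesssim(\arcsin\sigma_{T_0})^2\lesssim T_0\lesssim\eps .
\]

\noindent\emph{Initialization.}
By convexity of relative entropy and the formula for two Gaussian laws,
\[
\KL(p_T\,\|\,\varphi)\le\tfrac12m_T^2\,\E[|\bw|^2\mid\bz]+\tfrac{d+1}2(\sigma_T^2-1-\log\sigma_T^2)\lesssim e^{-2T}\le\eps .
\]

\noindent\emph{Drift.}
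For $s\in(T_0,T]$, let $s^+$ be the smallest of the points $T-t_i$ that is at least $s$. The forward transition law and \eqref{eq:basic} give $\E|\bW_s-\bW_{s^+}|^2\lesssim\Delta$. Compare the reversed process with \eqref{eq:em} by (F5), and apply Pinsker's inequality to the terminal laws. This gives
\begin{equation}\label{eq:girsanov}
\E_{\bz}\TV^2(p_{T_0},\wh p)\lesssim\eps+T\Delta+
\int_{T_0}^T\E\bigl|\bb^*(s,\bW_s,\bz)-\wt\bb(s^+,\bW_{s^+},\bz)\bigr|^2\dd s .
\end{equation}
Projection onto a centered ball is $1$-Lipschitz in the point and in the radius. By (F2), $\wt\bb$ is therefore Lipschitz on $[T_0,T]\times\R^k$ with constant $e^{C\ell^8}$. Adding and subtracting $\wt\bb(s,\bW_s,\bz)$ bounds the integral by $2\cE(\wt\bb)+Te^{C\ell^8}\Delta$. As $\Delta\le e^{-\ell^9}$, the right side of \eqref{eq:girsanov} is $\lesssim\cE(\wt\bb)+\eps$. The triangle inequality for $\TV$ completes the proof.
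\end{proof}

\begin{remark}[Polynomially many steps]\label{rem:shift}
Theorem~\ref{thm:main} also holds with $\Delta=\eps e^{-2T}$ if the interior grid points are $(i+\zeta)\Delta$, $i=0,1,\dots$, where $\zeta\sim U(0,1)$ is drawn once, independently, as part of Stage I. Random shifts are used in this way by \citet{fu2026}, and the martingale step below is in the spirit of \citet{benton2024}.

Only the integral in \eqref{eq:girsanov} needs a new bound, and this time we add and subtract $\bb^*(s^+,\bW_{s^+},\bz)$. The part containing $\wt\bb-\bb^*$ is a shifted Riemann sum. Its mean over $\zeta$ is at most $\cE(\wt\bb)+C\ell\Delta$, where the second term accounts for the first step. For the other part, integration by parts gives
\[
V_s:=e^{-s}\bb^*(s,\bW_s,\bz)=\E[\nabla\log p(\bW_0\mid\bz)\mid\bW_s,\bz],
\]
which is a bounded reverse martingale by the Markov property. Thus $\E|V_s-V_{s^+}|^2=\E|V_s|^2-\E|V_{s^+}|^2$. Since $\E|V_s|^2$ is bounded and monotone, the integral of this difference is $\lesssim\Delta$ by telescoping. As $\bb^*=e^sV_s$, the second part is $\lesssim e^{2T}\Delta=\eps$. So Lemma~\ref{lem:sampling} holds on average over $\zeta$, which is all that the theorem uses.
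\end{remark}

\begin{thebibliography}{99}

\bibitem[Benton et~al.(2024)]{benton2024}
Benton, J., De~Bortoli, V., Doucet, A. and Deligiannidis, G. (2024).
Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}.

\bibitem[Chang et~al.(2026)]{chang2026}
Chang, J., Jiao, Y., Kang, L. and Shi, J. (2026).
Deep bootstrap. arXiv:2602.10587.

\bibitem[Chen et~al.(2023)]{chen2023}
Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A.~R. (2023).
Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}.

\bibitem[Chen and Pouzo(2012)]{cp2012}
Chen, X. and Pouzo, D. (2012).
Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \emph{Econometrica} 80, 277--321.

\bibitem[Chernozhukov and Hansen(2005)]{ch2005}
Chernozhukov, V. and Hansen, C. (2005).
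An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.

\bibitem[Feng et~al.(2026)]{feng2026}
Feng, X., Jiang, X., Jiao, Y., Kang, L. and Liu, J. (2026).
Conditional diffusion for nonparametric instrumental variable quantile regression. arXiv:2608.08204.

\bibitem[Fu et~al.(2026)]{fu2026}
Fu, G., Wakayama, T., Kawata, R., Nitanda, A., Lee, W.~S. and Suzuki, T. (2026).
Diffusion transformers are provably optimal in-context generators. arXiv:2610.05333.

\bibitem[Fu et~al.(2024)]{fu2024}
Fu, H., Yang, Z., Wang, M. and Chen, M. (2024).
Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968.

\bibitem[Gao and Jiao(2026)]{gao2026}
Gao, Y. and Jiao, Y. (2026).
Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.

\bibitem[Hartford et~al.(2017)]{hartford2017}
Hartford, J., Lewis, G., Leyton-Brown, K. and Taddy, M. (2017).
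Deep IV: a flexible approach for counterfactual prediction. In \emph{ICML}.

\bibitem[Haussmann and Pardoux(1986)]{hp1986}
Haussmann, U.~G. and Pardoux, E. (1986).
Time reversal of diffusions. \emph{Annals of Probability} 14, 1188--1205.

\bibitem[Horowitz and Lee(2007)]{hl2007}
Horowitz, J.~L. and Lee, S. (2007).
Nonparametric instrumental variables estimation of a quantile regression model. \emph{Econometrica} 75, 1191--1208.

\bibitem[Kang et~al.(2026)]{kang2026}
Kang, L., Liu, J. and Shi, J. (2026).
Flow-based nonparametric instrumental variables regression: estimation, inference, and structural gradient recovery. arXiv:2612.22091.

\bibitem[Liptser and Shiryaev(2001)]{ls2001}
Liptser, R.~S. and Shiryaev, A.~N. (2001).
\emph{Statistics of Random Processes I: General Theory}, 2nd ed. Springer.

\bibitem[Oko et~al.(2023)]{oko2023}
Oko, K., Akiyama, S. and Suzuki, T. (2023).
Diffusion models are minimax optimal distribution estimators. In \emph{ICML}.

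\bibitem[Salimans and Ho(2022)]{salimans2022}
Salimans, T. and Ho, J. (2022).
Progressive distillation for fast sampling of diffusion models. In \emph{ICLR}.

\bibitem[Schmidt-Hieber(2020)]{sh2020}
Schmidt-Hieber, J. (2020).
Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} 48, 1875--1897.

\bibitem[St\'ephanovitch(2025)]{steph2025}
St\'ephanovitch, A. (2025).
Regularity of the score function in generative models. arXiv:2506.19559.

\bibitem[St\'ephanovitch et~al.(2025)]{sal2025}
St\'ephanovitch, A., Aamari, E. and Levrard, C. (2025).
Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.

\bibitem[Vincent(2011)]{vincent2011}
Vincent, P. (2011).
A connection between score matching and denoising autoencoders. \emph{Neural Computation} 23, 1661--1674.

\end{thebibliography}

\end{document}
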